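# The Minimax Size of Sure Screening for Planar Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how few pairs a sure screening procedure can retain when the graph of a Gaussian graphical model is planar. Suppose that every edge has correlation of order at least $n^{-\kappa}$, and that the largest eigenvalue of the covariance matrix is $O(n^\tau)$. Luo, Song and Witten showed that correlation thresholding, or GRASS, then keeps every edge and only $O(n^{2\kappa+\tau})$ pairs per node. We prove that for planar graphs the minimax exponent is $\min\{2\kappa+\tau,\,4(\kappa+\tau)/3\}$. If the variance inflation factors are also $O(n^\nu)$, the exponent is
$$\kappa+\tau+\min\left\{\kappa,\ \frac{\kappa+\tau}{3},\ \frac{\nu}{2},\ \frac{\tau+\nu}{4}\right\}.$$
The lower bounds apply to every procedure, and GRASS attains them up to constant factors. We also find the exponent, under the first two assumptions, for every minor-closed class that contains the graphs with at most one cycle. In contrast, when $\tau>0$, restricting the degree to four gives no improvement.

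## 1 Introduction

Graphical models are often fitted to far more variables than observations. A common first step is to discard most pairs of variables by a cheap rule, and to pass the rest to a more careful method. The rule should keep every true edge. Its value then depends on how many other pairs it keeps.

Let $X\sim N_p(0,\Sigma)$, where $\Sigma=(\sigma_{ab})$ is a nonsingular correlation matrix with inverse $\Theta=(\theta_{ab})$. The conditional dependence graph $\mathcal G$ has edge set $\mathcal E=\{(a,b):a<b,\ \theta_{ab}\neq0\}$. We observe $n$ independent copies of $X$.

Sure screening was introduced for regression by Fan and Lv (2008). Fan and Song (2010) bounded the number of variables that survive a threshold of order $n^{-\kappa}$ by a multiple of $n^{2\kappa}\lambda_{\max}(\Sigma)$. Luo, Song and Witten (2014) carried these ideas to graphical models. Their procedure, GRASS, thresholds the sample covariance matrix, and their Theorem 2 bounds each estimated neighbourhood by $O(n^{2\kappa+\tau})$. Later methods that begin with correlation screening rely on the same bound (Liang, Song and Qiu, 2015). Its proof makes no use of the graph.

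The graph has been exploited for other purposes. Small separators help in structure learning (Anandkumar et al., 2012), and the fact that they produce low-rank blocks of $\Sigma$ is used by Lugosi et al. (2021) and by Devroye, Lugosi and Zwiernik (2024). Kelner et al. (2021) showed that treewidth governs the preconditioned lasso, with hard examples built on grids. The decay estimates of Demko, Moss and Smith (1984) limit the number of large correlations. However, the resulting bound requires control of the degree, and it is exponential in the square root of the condition number.

Here we ask how far $n^{2\kappa+\tau}$ can be reduced, by any procedure, when the graph is known to be structured. We give the exact order for planar graphs, which arise in spatial and imaging models, and we determine how it depends on collinearity among the variables. The upper bounds use separators and a circle packing inequality that allows arbitrary signs and degrees. The lower bound uses a planar Gaussian model that carries out a Hadamard transform while keeping its largest eigenvalue small. We know of no earlier result that identifies these rates, either for GRASS or in the minimax sense.

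Section 2 defines the minimax size, and Section 3 states the main results. Section 4 describes the link with circle packing, and Section 5 constructs the extremal models. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2 The Size of a Screening Procedure

Let $\mathbf X_a\in\mathbb R^n$ contain the observations of $X_a$. Given a lower bound $\gamma$ on the edge correlations, the GRASS estimate is
$$\widehat{\mathcal E}^{\rm GRASS}=\{(a,b):a<b,\ |\mathbf X_a^T\mathbf X_b|/n>2\gamma/3\}.$$

A possibly randomized procedure $\widehat{\mathcal E}$ is *sure* on a family $\mathcal M$ of correlation matrices if $P_\Sigma(\mathcal E\subseteq\widehat{\mathcal E})\ge1/2$ for every $\Sigma\in\mathcal M$. The *minimax size* of the family is
$$\mathcal R(\mathcal M)=\inf_{\widehat{\mathcal E}\ \text{sure on}\ \mathcal M}\ \sup_{\Sigma\in\mathcal M}\ \frac{E_\Sigma|\widehat{\mathcal E}|}{p}.$$
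Requiring only probability $1/2$ strengthens the lower bounds. GRASS will succeed with probability tending to one.

We write $N_t(\Sigma)$ for the number of pairs $a<b$ with $|\sigma_{ab}|\ge t$, and $\|\cdot\|$ for the Euclidean or operator norm.

## 3 Theoretical Properties

Our first two assumptions are those of Luo, Song and Witten (2014).

**Assumption 1.** Every edge satisfies $|\sigma_{ab}|\ge\gamma$, where $\gamma=C_1n^{-\kappa}$ and $0<\kappa<1/2$.

**Assumption 2.** We have $\lambda_{\max}(\Sigma)\le L$, where $L=C_2n^\tau$ and $\tau\ge0$.

As in their paper, $\log p\asymp n^\xi$ with $0<\xi<1-2\kappa$. When $\tau=0$, we take $C_2$ larger than an absolute constant. The symbol $\asymp$ refers to $n\to\infty$, with constants that may depend on the fixed parameters and on the graph class. For a class $\mathcal C$ of graphs, let $\mathcal M(\mathcal C)$ be the set of $\Sigma$ that satisfy both assumptions and have $\mathcal G\in\mathcal C$.

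The known size bound comes from $\sum_b\sigma_{ab}^2=(\Sigma^2)_{aa}\le L$, which gives
$$N_t(\Sigma)\le pL/t^2. \tag{3.1}$$
For the largest single neighbourhood, nothing better is possible: a star with $\lfloor L/(2\gamma^2)\rfloor$ leaves and edge correlations $\gamma$ satisfies both assumptions. The average neighbourhood behaves differently.

For $K\ge1$ and $0\le\alpha<1$, call a graph *$(K,\alpha)$-separable* if every subgraph on $q$ nodes has a set of at most $Kq^\alpha$ nodes whose removal leaves components of size at most $2q/3$.

**Theorem 1.** *If $\mathcal G$ is $(K,\alpha)$-separable and $\lambda_{\max}(\Sigma)\le L$, then for every $t>0$,*
$$N_t(\Sigma)\le C_\alpha\,p\,(KL^2/t^2)^{1/(2-\alpha)},$$
*where $C_\alpha$ depends only on $\alpha$.*

This gives order $pL/t$ for bounded treewidth and $p(L/t)^{4/3}$ for planar graphs. The next theorem shows that no procedure can improve on the combination of these bounds with (3.1). A class is *minor-closed* if it is preserved by deleting nodes, deleting edges and contracting edges.

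**Theorem 2.** *Let $\mathcal C$ be a minor-closed class that contains every graph with at most one cycle.*

*(a) If $\mathcal C$ omits some planar graph, then $\mathcal R(\mathcal M(\mathcal C))\asymp n^{\kappa+\tau}$.*

*(b) If $\mathcal C$ contains all planar graphs but not all graphs, then $\mathcal R(\mathcal M(\mathcal C))\asymp n^{\min\{2\kappa+\tau,\ 4(\kappa+\tau)/3\}}$.*

*(c) If $\mathcal C$ contains all graphs, then $\mathcal R(\mathcal M(\mathcal C))\asymp n^{2\kappa+\tau}$.*

*When $\tau>0$, the rate in (c) also holds for the class of graphs with maximum degree at most four. GRASS attains each of these rates.*

Screening often aims to bring the neighbourhood size below $n$. The earlier bound achieves this when $2\kappa+\tau<1$. On planar graphs, the average size is also $o(n)$ whenever $\kappa+\tau<3/4$.

Assumptions 1 and 2 allow a variable to be almost determined by the others. How much of the planar rate is due to such collinearity? To answer this, we bound the variance inflation factors $\theta_{aa}=1/\mathrm{Var}(X_a\mid X_b,\ b\ne a)$. The following condition is unrelated to the third assumption of Luo, Song and Witten.

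**Assumption 3.** We have $\max_a\theta_{aa}\le V$, where $V=C_3n^\nu$ and $\nu\ge0$.

When $\nu=0$, we take $C_3$ larger than both an absolute constant and $30\tau/\kappa$.

**Theorem 3.** *(a) Suppose that $\mathcal G$ is planar, $\lambda_{\max}(\Sigma)\le L$ and $\max_a\theta_{aa}\le V$. Then, for an absolute constant $C$ and all $0<t\le1$,*
$$N_t(\Sigma)\le Cp\,\frac Lt\,\min\left\{\frac1t,\ \Big(\frac Lt\Big)^{1/3},\ V^{1/2},\ (LV)^{1/4}\right\}.$$

*(b) Let $\mathcal M$ consist of all $\Sigma$ that have a planar graph and satisfy Assumptions 1–3. Then*
$$\mathcal R(\mathcal M)\asymp n^{\kappa+\tau+\min\{\kappa,\ (\kappa+\tau)/3,\ \nu/2,\ (\tau+\nu)/4\}},$$
*and GRASS attains this rate.*

All four terms are needed. In the order listed, they are the unique minimum at $(\tau,\nu)=(3\kappa,3\kappa)$, $(0,2\kappa)$, $(2\kappa,\kappa)$ and $(0,\kappa)$. In the well-conditioned case $\tau=\nu=0$, the rate is $n^\kappa$, the square root of the earlier bound. The GRASS threshold does not depend on $\tau$, $\nu$ or the graph class, so one procedure attains all of these rates.

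## 4 Connection with Circle Packing

By the theorem of Koebe (1936), the nodes of a planar graph can be represented by closed discs with disjoint interiors, in such a way that adjacent nodes have tangent discs. Inverse stereographic projection turns the discs into caps on the unit sphere. Every such packing constrains the whole correlation matrix.

**Proposition 1.** *Under the hypotheses of Theorem 3(a), let $f_1,\dots,f_p$ be the centres, on the unit sphere, of the caps in any such packing. Then*
$$\sum_{a<b}\sigma_{ab}^2\,\|f_a-f_b\|^2\le12L^2V.$$

The sum runs over all pairs, yet the bound does not depend on $p$. We obtain the term $V^{1/2}$ in Theorem 3 by choosing a packing that pulls many correlated pairs apart.

The closest precedent is Spielman and Teng (2007), who used the total area of the caps to bound the second Laplacian eigenvalue of a planar graph. Their argument uses nonnegative edge weights, and their bound grows with the maximum degree. Our weights, $-\sigma_{ab}\theta_{ab}$, can have either sign. We handle them by an exact tangency identity, which needs no bound on the degree.

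## 5 Extremal Models

### 5.1 Model Generation

A *core of order $k$* is a nonsingular centred Gaussian vector with unit variances and $k$ marked coordinates, called *terminals*, such that:

- the correlation matrix of the terminals has norm at most 5;
- at least $k^2/8$ pairs of terminals have absolute correlation at least $(8k)^{-1/2}$.

Given a core and $\rho>0$ with $3/4\le\rho^2<1$, let $h$ be the largest integer with $(2\rho^2)^h\le L/52$, and put
$$\ell=\left\lfloor\frac{\rho^{2h}}{6\gamma\sqrt k}\right\rfloor.$$
A child with *loading* $\beta$ equals $\beta$ times its parent plus independent $N(0,1-\beta^2)$ noise. We enlarge the core in three steps.

*Step 1.* Below each terminal, grow a complete binary tree of depth $h$ with loadings $\rho$.

*Step 2.* Give each node at depth $h$ exactly $\ell$ children, called *leaves*, with loadings $(2\ell)^{-1/2}$.

*Step 3.* Take as many independent copies as fit into $p$ nodes, and fill the remaining nodes with independent standard normal variables.

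**Proposition 2.** *Put $m=L\sqrt k/\gamma$, and suppose that $L\ge104$ and $\ell\ge1$. Suppose that the core has $O(m)$ nodes, largest eigenvalue at most $L/4$, and absolute edge correlations greater than $\gamma$. Then, for large $n$, the resulting model satisfies Assumptions 1 and 2 with strict inequalities, and at least a constant multiple of $pm$ pairs of leaves have absolute correlation greater than $\gamma$. Its largest variance inflation factor exceeds that of the core by at most $3/(1-\rho^2)$.*

We therefore want cores of large order. We build them from the orthogonal Hadamard matrices
$$H_1=1,\qquad H_2=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad H_{2q}=H_2\otimes H_q.$$

### 5.2 A Planar Core

**Proposition 3.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. For every power of two $k\ge2$ and every $0<\epsilon\le\epsilon_0$, there is a core of order $k$ such that:*

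*(i) its graph is planar, has at most $Ck^2$ nodes, and has all terminals on the outer face;*

*(ii) every edge has absolute correlation at least $c$;*

*(iii) its largest eigenvalue is at most $C(1+k\epsilon^2)$;*

*(iv) its variance inflation factors are at most $Ck/\epsilon^2$.*

A planar circuit can compute a Hadamard transform in $O(k)$ layers. If the signals appear openly in every layer, however, they create an eigenvalue of order $k$. We instead carry each signal as a small difference between two variables, whose common part is renewed at every gate. The idea of masking a circuit's wires comes from cryptography (Ishai, Sahai and Wagner, 2003). Our masks must also be correlated with their neighbours, in order to satisfy Assumption 1.

Let $0<\epsilon,\eta\le1$ and $\delta=\eta\epsilon/\sqrt k$. Arrange registers in a row,
$$l_1,r_1,s_1,\ l_2,r_2,s_2,\ \dots,\ s_{k-1},\ l_k,r_k.$$
The pair $(l_i,r_i)$ is *site* $i$, and its *signal* is $z_i=r_i-l_i$. We run a fixed sequence of linear assignments. Every value ever written, once standardized, is a node of the core. Each occurrence of $\omega$ below is a new independent $N(0,1)$ variable. Each assignment also adds its own independent $N(0,\delta^2)$ *error*, which we do not display.

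*Initialization.* Let $g_1,\dots,g_{k/2}$ be independent standard normal variables, and let $g_i=0$ for $i>k/2$. From left to right, set
$$l_1\leftarrow\omega,\qquad r_i\leftarrow l_i+\epsilon g_i,\qquad s_i\leftarrow r_i,\qquad l_{i+1}\leftarrow s_i/4+\omega.$$

*Gates.* A gate acts on $(y_1,\dots,y_5)=(l_i,r_i,s_i,l_{i+1},r_{i+1})$. Write $u=y_1-y_2$ and $v=y_5-y_4$. The mirror image of an assignment replaces each $y_j$ by $y_{6-j}$. First perform
$$y_3\leftarrow y_2,\qquad y_3\leftarrow(y_3+y_4)/4+\omega. \tag{5.1}$$
Next perform
$$y_2\leftarrow y_3-y_2,\qquad y_1\leftarrow y_1+y_2,\qquad y_2\leftarrow y_3, \tag{5.2}$$
followed by the mirror image of (5.2). Apart from errors, the registers now hold $(F+u,F,F,F,F+v)$, where $F$ is the value produced by (5.1).

In this state, $y_5\leftarrow\beta y_5+(1-\beta)y_4$ multiplies $v$ by $\beta$. The sequence
$$y_2\leftarrow2y_1-y_2,\quad y_3\leftarrow y_2,\quad y_4\leftarrow y_3,\quad y_5\leftarrow\tfrac23y_5+\tfrac13y_4,$$
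$$y_2\leftarrow2y_1-y_2,\quad y_3\leftarrow y_2,\quad y_4\leftarrow y_3$$
replaces $v$ by $\frac23(u+v)$ and restores the other registers. These operations and their mirror images generate all invertible linear maps of $(u,v)$. We fix one sequence for each of three maps of $(z_i,z_{i+1})$: the identity, the swap and $H_2$. A gate ends by running one of these sequences.

*Layers.* Odd layers have gates on the site pairs $(1,2),(3,4),\dots$, and even layers have gates on $(2,3),(4,5),\dots$. Identity gates fill all unused positions. As shown in the Appendix, $O(k)$ layers suffice to apply to the signal vector the map
$$U=(I_{k/2}\oplus H_{k/2})(H_2\otimes I_{k/2}).$$

*Readout.* Finally, set $r_i\leftarrow(r_i-l_i)/\epsilon+\eta l_i$ for each $i$, with error variance $\eta^2$ in place of $\delta^2$. These $k$ values are the terminals.

## 6 Discussion

Under the assumptions of Luo, Song and Witten, GRASS has optimal size on every class in Theorem 2. On planar graphs, its size can be polynomially smaller than their bound suggests. The gain comes from the geometry of the graph, since degree four alone gives none when $\tau>0$.

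The lower bounds for arbitrary procedures add an edge whose marginal correlation is large but whose partial correlation is very small. Assumption 1 allows such an edge. If partial correlations were also bounded below, other procedures could do better. The lower bounds for GRASS itself need no added edge, because with high probability it retains the stated number of pairs on the models as constructed.

The minimax lower bound does not cover forests, since the added edge creates a cycle. We have not determined whether Theorem 3 extends to every class in Theorem 2(b), or whether the planar rates change when the degree is also bounded.

## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line. In addition to Koebe's theorem, we use the following facts.

**(F1)** Graphs of treewidth at most $w$ are $(w+1,0)$-separable (Robertson and Seymour, 1986a). Planar graphs are $(\sqrt8,1/2)$-separable (Lipton and Tarjan, 1979). Graphs with no $K_j$ minor are $(j^{3/2},1/2)$-separable (Alon, Seymour and Thomas, 1990).

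**(F2)** A planar graph of radius $d$ has treewidth at most $3d+1$ (Robertson and Seymour, 1984). A minor-closed class that omits a planar graph has bounded treewidth (Robertson and Seymour, 1986b).

**(F3)** The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks.

The first lemma reduces the statistical problem to counting correlations.

**Lemma 1.** *(a) Uniformly under Assumption 1, with probability $1-o(p^{-2})$, GRASS contains $\mathcal E$ and satisfies $N_\gamma(\Sigma)\le|\widehat{\mathcal E}^{\rm GRASS}|\le N_{\gamma/3}(\Sigma)$.*

*(b) Let $\mathcal M$ be defined by a graph class $\mathcal C$ and either Assumptions 1–2 or Assumptions 1–3. Let $\Sigma\in\mathcal M$ satisfy these assumptions strictly. If $|\sigma_{ab}|>\gamma$ and $\mathcal G+(a,b)\in\mathcal C$, then every procedure that is sure on $\mathcal M$ has $P_\Sigma((a,b)\in\widehat{\mathcal E})\ge1/2$.*

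*Proof.* Bernstein's inequality, as in the proof of Theorem 1 of Luo, Song and Witten (2014), gives
$$P\big(|\mathbf X_a^T\mathbf X_b/n-\sigma_{ab}|\ge\gamma/3\big)\le C\exp(-cn^{1-2\kappa}).$$
Part (a) follows by a union bound, since $\xi<1-2\kappa$.

Part (b) is immediate if $(a,b)\in\mathcal E$. Otherwise, add $x$ to $\theta_{ab}$ and $\theta_{ba}$, invert, and rescale to a correlation matrix $\Sigma_x$. For small $x\ne0$, this matrix has graph $\mathcal G+(a,b)$, and it belongs to $\mathcal M$ by continuity. Hence $P_{\Sigma_x}((a,b)\in\widehat{\mathcal E})\ge1/2$. As $x\to0$ with $n$ fixed, the law of the sample converges in total variation to its law under $\Sigma$. ∎

For a set $W$ of nodes, let $\Sigma^W$ be $(\Theta_{WW})^{-1}$ padded with zeros. Its $(a,b)$ entry vanishes unless $a$ and $b$ lie in the same component of the induced graph $\mathcal G[W]$. The block inversion formula gives
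$$\operatorname{rank}(\Sigma^W-\Sigma^{W\setminus S})\le|S|. \tag{A.1}$$

**Lemma 2.** *Let $\mathcal H$ be a $(K,\alpha)$-separable graph on $q$ nodes, and let $D$ be a $q\times q$ matrix. Suppose that for every node set $S$ we can write $D=B+R$, where $\operatorname{rank}R\le2|S|$, and $B_{ab}=0$ unless $a,b$ lie in the same component of $\mathcal H-S$. Then at most $C_\alpha q(K\|D\|^2/t^2)^{1/(2-\alpha)}$ entries of $D$ have absolute value at least $t$.*

*Proof.* We may assume that $\|D\|\ge t$, so that $m=(K\|D\|^2/t^2)^{1/(2-\alpha)}\ge1$. Following Lipton and Tarjan (1980), repeatedly remove a separator from any component with more than $m$ nodes. When a component of size $q'$ is split, charge $K(q')^{\alpha-1}$ to each of its nodes. The charges to one node are bounded by a geometric series. Thus the removed set has size $|S|\le C_\alpha Kqm^{\alpha-1}$.

Regard each remaining component, and each single node of $S$, as a block. Let $J$ be a diagonal matrix of uniform random signs that are constant within blocks and independent between blocks. The matrix $JD-DJ=JR-RJ$ has rank at most $4|S|$ and norm at most $2\|D\|$. Taking the expectation of its squared Frobenius norm gives
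$$2\sum_{a,b\text{ in different blocks}}D_{ab}^2\le16|S|\,\|D\|^2.$$
The number of large entries is therefore at most $qm+8|S|\|D\|^2/t^2\le C_\alpha qm$. ∎

### Proof of Theorem 1

By (A.1), Lemma 2 applies with $\mathcal H=\mathcal G$ and $D=\Sigma$. ∎

### Proof of Proposition 1

Put $\Lambda=\Sigma\circ\Theta-I$, where $\circ$ is the entrywise product. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma$. For $x\in\mathbb R^p$, let $Y=\operatorname{diag}(x)$, and let $\tilde Y_{ij}$ be its entries in an orthonormal eigenbasis of $\Sigma$. Then
$$\sum_{a<b}\sigma_{ab}^2(x_a-x_b)^2=\tfrac12\|Y\Sigma-\Sigma Y\|_F^2=\tfrac12\sum_{i,j}\tilde Y_{ij}^2(\lambda_i-\lambda_j)^2,$$
whereas
$$x^T\Lambda x=\operatorname{tr}(Y\Sigma Y\Theta)-\operatorname{tr}(Y^2)=\tfrac12\sum_{i,j}\tilde Y_{ij}^2\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}.$$
In particular $\Lambda$ is positive semidefinite, a fact due to Fiedler (1961). Applying these identities to the three coordinates of $f$ gives
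$$\sum_{a<b}\sigma_{ab}^2\|f_a-f_b\|^2\le L^2\sum_{a,b}\Lambda_{ab}f_a^Tf_b. \tag{A.2}$$

Let $\phi_a$ be the angular radius of cap $a$, and put $c_a=\cos\phi_a$, $s_a=\sin\phi_a$ and $u_a=1-c_a$. The cap has area $2\pi u_a$. Hence $\sum_au_a\le2$ and $\sum_as_a^2\le2\sum_au_a\le4$.

If $a\ne b$ and $\Lambda_{ab}\ne0$, the two caps are tangent, so
$$f_a^Tf_b=\cos(\phi_a+\phi_b)=c_ac_b-s_as_b.$$
On the diagonal, $f_a^Tf_a=c_a^2-s_a^2+2s_a^2$. Also $\Lambda\mathbf 1=0$, because $\Sigma\Theta=I$. Therefore
$$\sum_{a,b}\Lambda_{ab}f_a^Tf_b=u^T\Lambda u-s^T\Lambda s+2\sum_a\Lambda_{aa}s_a^2.$$
Since $\Lambda$ is positive semidefinite and $\Lambda_{aa}=\theta_{aa}-1$, all its entries are at most $V$ in absolute value. The right side is thus at most $4V+0+8V$. Now use (A.2). ∎

### Proof of Theorem 3(a)

The first two terms of the minimum follow from (3.1), Theorem 1 and (F1).

*The term $V^{1/2}$.* Call $a$ and $b$ *partners* if $a\neq b$ and $|\sigma_{ab}|\ge t$. Put $d=N_t(\Sigma)/p$. We must show that $d\le CL\sqrt V/t$. Since $L\sqrt V/t\ge1$, we may assume that $q=\lfloor d/18\rfloor\ge800$. Repeatedly deleting nodes with fewer than $d$ remaining partners leaves a nonempty set $W$ in which every node has at least $d$ partners.

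Take a disc packing of $\mathcal G$ in the plane, with centres $x_a$. As in Har-Peled (2011), choose a closed disc of smallest radius that contains at least $q$ of the points $x_a$, $a\in W$. Translate and dilate so that it is the unit disc. The square $[-2,2]^2$ is covered by nine discs of radius $2\sqrt2/3<1$, so it contains fewer than $9q\le d/2$ of these points. Each $a\in W$ with $\|x_a\|\le1$ thus has at least $d/2$ partners $b$ with $\|x_b\|>2$.

Inverse stereographic projection sends $x$ to a point of height $(\|x\|^2-1)/(\|x\|^2+1)$. The images of such $x_a$ and $x_b$ are therefore at least $3/5$ apart, and each lies in its own cap. Since $\sum_a(1-\cos\phi_a)\le2$, at most 400 caps have $\phi_a>1/10$. If neither cap is among these, then $\|f_a-f_b\|\ge2/5$. Proposition 1 gives
$$(q-400)(d/2-400)\,t^2(2/5)^2\le12L^2V,$$
and hence $d\le CL\sqrt V/t$.

*The term $(LV)^{1/4}$.* We combine the layering method of Baker (1994) with the polynomial approximation of Demko, Moss and Smith (1984). A planar graph can be coloured with six colours, and $\Theta$ is diagonal on each colour class. By (F3), $\|\Theta\|\le6V$. Thus every principal submatrix of $\Theta$ has spectrum in $[1/L,6V]$.

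Put $M=6LV$ and $r=\lceil2\sqrt M\rceil$. Let $1-xP_j(x)$ be the Chebyshev polynomial of degree $jr$ for this interval, normalized to equal one at zero. Then $P_j$ has degree less than $jr$, and on the interval
$$|1/x-P_j(x)|\le2L\left(\frac{\sqrt M-1}{\sqrt M+1}\right)^{jr}\le2Le^{-4j}.$$

Choose a root in each component of $\mathcal G$. Let $A_i$ be the set of nodes whose distance from their root lies in $[ir,(i+1)r)$, and let $\Pi_i$ be the coordinate projection onto $A_i$. For $j\ge1$, let $W_{ij}=\bigcup_{|i'-i|\le j}A_{i'}$. A walk of length less than $jr$ that starts in $A_i$ stays in $W_{ij}$. So the rows of $P_j(\Theta)$ indexed by $A_i$ agree with those of $P_j(\Theta_{W_{ij}W_{ij}})$ padded with zeros. It follows that
$$\|\Pi_i(\Sigma-\Sigma^{W_{ij}})\|\le4Le^{-4j}.$$
Define $D_{i1}=\Pi_i\Sigma^{W_{i1}}$, and $D_{ij}=\Pi_i(\Sigma^{W_{ij}}-\Sigma^{W_{i,j-1}})$ for $j\ge2$. Then $\Pi_i\Sigma=\sum_jD_{ij}$ and $\|D_{ij}\|\le CLe^{-4j}$.

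The graph $\mathcal G[W_{ij}]$ has treewidth at most $Cjr$. Indeed, in each component of $\mathcal G$ we may delete the nodes beyond $W_{ij}$, contract those before it into the root, and apply (F2). By (A.1) and (F1), Lemma 2 applies to $D_{ij}$ on this graph with $\alpha=0$.

If $a\in A_i$ and $|\sigma_{ab}|\ge t$, then $|(D_{ij})_{ab}|\ge2^{-j}t$ for some $j$. Since $\sum_i|W_{ij}|\le(2j+1)p$,
$$N_t(\Sigma)\le C\sum_{j\ge1}(2j+1)\,p\,\sqrt{jr}\ \frac{Le^{-4j}}{2^{-j}t}\le Cp\,\frac Lt\,(LV)^{1/4}.\qquad∎$$

### Proof of Proposition 2

The graph of one copy consists of the core graph and the tree edges. Since $\ell\ge1$, we have $\gamma\le1/6$. The tree edges have correlations $\rho>\gamma$ or $(2\ell)^{-1/2}\ge(3\gamma)^{1/2}>\gamma$.

Put $\mu=2\rho^2\in[3/2,2)$, and let $\lambda_j$ be the norm of the covariance matrix of all nodes at depth $j$. Then $\lambda_0\le5$ and $\lambda_j\le\mu\lambda_{j-1}+1$, so $\lambda_j\le7\mu^j$ for $j\le h$. The covariance matrix of the leaves has norm at most $\lambda_h/2+1\le5\mu^h$. By (F3),
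$$\lambda_{\max}(\Sigma)\le L/4+21\mu^h+5\mu^h<L.$$

A child with loading $\beta$ adds $1/(1-\beta^2)$ to its own diagonal precision entry, and $\beta^2/(1-\beta^2)$ to that of its parent. The $\ell$ leaves of a node together add at most one to its entry. This gives the bound on the variance inflation factors.

If two terminals have absolute correlation at least $(8k)^{-1/2}$, then a leaf below one and a leaf below the other have absolute correlation at least
$$\frac{\rho^{2h}}{2\ell\sqrt{8k}}\ge\frac{3\gamma}{\sqrt8}>\gamma.$$
Each terminal has $2^h\ell\asymp\mu^h/(\gamma\sqrt k)\asymp m/k$ leaves. So one copy has $O(m)$ nodes and at least $cm^2$ such pairs. Since $m\le L/\gamma^2=o(p)$, there are at least $cp/m$ copies. ∎

### Proof of Proposition 3

We work with the unstandardized values. All their variances will lie in $[1/4,C]$, so standardizing changes the bounds in (ii)–(iv) only by constant factors. Until $\eta$ is fixed below, constants do not depend on $k$, $\epsilon$ or $\eta$.

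*Size.* Odd–even transposition sorting realizes any permutation of $q$ consecutive sites in $q$ rounds of disjoint adjacent swaps (Knuth, 1998, Section 5.3.4). Each round fits into two layers. The matrix $H_2\otimes I_q$ is conjugate to $I_q\otimes H_2$ by a permutation, so it needs $O(q)$ layers. Now
$$H_{2q}=(I_2\otimes H_q)(H_2\otimes I_q),$$
and the two copies of $H_q$ can run in parallel. By induction, $H_q$ needs $O(q)$ layers. Hence $U$ needs $O(k)$ layers, and there are $O(k^2)$ nodes.

*Planarity.* The joint density has one Gaussian factor for each assignment, and it is nonsingular because every error has positive variance. Two nodes can be adjacent only if they occur in the same assignment. After initialization, an assignment involves at most the new value, the old value of that register, and the value of one adjacent register.

Draw the initial values as a horizontal path. Whenever a register is rewritten, put the new node directly above the old one. Join it to the old node and to the current nodes of the adjacent registers. The current nodes always form a path along the upper boundary of the drawing, so no edges cross. This drawing contains the graph of the core, and the terminals lie on its upper boundary. This proves (i).

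*Masks.* For a centred random vector $Y$, write $\langle Y\rangle=\|\mathrm{Cov}(Y)\|^{1/2}$. This is a seminorm. Split each node into two independent parts: its *mask part*, which is linear in the variables $\omega$, and its *remainder*, which is linear in $g$ and the errors.

Between layers, the two registers of a site have the same mask part, which we call the mask of the site. The initial masks satisfy $F_1=\omega$ and $F_{i+1}=F_i/4+\omega$. A gate with incoming masks $F'$ and $F''$ gives both of its sites the new mask
$$F=(F'+F'')/4+\omega.$$
By induction, every mask has variance in $[1,4/3]$ and has nonnegative coefficients in the variables $\omega$.

Each mask enters later masks directly at most twice. So the vector of all masks solves $\mathbf F=A\mathbf F+\boldsymbol\omega$, where $A$ is nonnegative with row and column sums at most $1/2$. Thus $\|A\|\le1/2$ and $\langle\mathbf F\rangle\le2$.

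The mask part of a nonterminal node is a mask, or has the form $F-F'$ or $F-F''$. Its variance is therefore at least one. Each mask occurs in boundedly many of these expressions, so the vector of all these mask parts has seminorm at most $C$.

*Remainders.* Let $z^j$ be the signal vector after layer $j$, and let $U_j$ be the orthogonal map implemented by that layer. The difference $z^j-U_jz^{j-1}$ is a block diagonal function of the errors in layer $j$, with bounded blocks. These differences are independent across layers, and each has seminorm at most $C\delta$. Consequently,
$$\langle z^j-\epsilon U_j\cdots U_1g\rangle\le C\delta\sqrt{j+1}\le C\eta\epsilon. \tag{A.3}$$
In particular, $\langle z^j\rangle\le C\epsilon$.

Let $w^j$ be the remainder of $(l_1,\dots,l_k)$ after layer $j$. The initialization is a recursion with coefficient $1/4$, so $\langle w^0\rangle\le C\epsilon$. The gate rules give
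$$w^j=A_jw^{j-1}+e^j,\qquad\langle e^j\rangle\le C\epsilon.$$
Here $e^j$ is a bounded block diagonal function of $z^{j-1}$ and the new errors. The matrix $A_j$ has a $2\times2$ block with all entries $1/4$ for each gate, and a diagonal entry one for each idle site. Thus $\|A_j\|\le1$ for all $j$, and $\|A_j\|=1/2$ for odd $j$. It follows that $\langle w^j\rangle\le C\epsilon$.

The remainders of the nodes created in layer $j$ are a bounded block diagonal function of $w^{j-1}$, $z^{j-1}$ and the new errors. So they form a vector of seminorm at most $C\epsilon$, as do the remainders of the initial nodes. Apply (F3) to the $O(k)$ layers and add the mask parts. This shows that the covariance matrix of all nonterminal nodes has norm at most $C(1+k\epsilon^2)$.

*Terminals.* Let $T$ be the vector of terminals. By (A.3) and the bound $\langle(l_1,\dots,l_k)\rangle\le C$, we have $\langle T-Ug\rangle\le C\eta$. Therefore
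$$\|\mathrm{Cov}(T)-Q\|\le C\eta,\qquad Q=\mathrm{Cov}(Ug)=\frac12\begin{pmatrix}I&H_{k/2}\\H_{k/2}&I\end{pmatrix}.$$
Fix $\eta$ so that $C\eta\le1/8$. The terminal variances then lie in $[1/4,1]$, and their correlation matrix has norm at most 5. A further application of (F3) gives (iii).

In $Q$, there are $k^2/4$ pairs with entry $\pm(2k)^{-1/2}$. Since $\|\mathrm{Cov}(T)-Q\|_F^2\le k/64$, at most $k^2/8$ entries change by more than $(8k)^{-1/2}$. At least $k^2/8$ pairs therefore have absolute correlation at least $(8k)^{-1/2}$. So the construction is a core of order $k$.

*Edge correlations.* Consider a gate with incoming masks $F',F''$ and new mask $F$. We claim that $\mathrm{Cov}(F',F'')\ge1/64$.

From layer 3 onwards, the two sites shared a gate two layers earlier, and each has passed through at most one gate since. Both masks contain that earlier gate's $\omega$ with coefficient at least $1/4$. In layers 1 and 2, they contain the $\omega$ that initialized the left site, with coefficients at least $1/4$ and $1/16$. Since all coefficients are nonnegative, the claim follows.

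The recursion for $F$ gives $1/4\le\mathrm{Cov}(F,F')\le2/3$. Hence
$$\mathrm{Cov}(F-F',F)\ge\tfrac13,\qquad\mathrm{Cov}(F-F',F')\le-\tfrac13,$$
and the same bounds hold for $F''$. These inequalities cover all pairs of distinct mask parts that occur together in (5.1), (5.2) or its mirror image. In the rest of a gate, the coefficients of each assignment sum to one, so every mask part equals $F$. In the initialization, adjacent mask parts are equal or have covariance at least $1/4$. The remainders change each of these covariances by $O(\epsilon^2)$.

In the readout, the two inputs have the same mask part, and the terminal has covariance at least $\eta-C\epsilon$ with each of them. Taking $\epsilon_0$ small proves (ii).

*Variance inflation.* Each node occurs in boundedly many assignments, because every gate rewrites all five of its registers. An assignment contributes at most $C/\delta^2$ to a diagonal precision entry, or at most $C/(\eta\epsilon)^2$ in the readout. With $\eta$ fixed, both quantities are at most $Ck/\epsilon^2$. This proves (iv). ∎

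### Proof of Theorem 3(b)

The upper bound follows from part (a) and Lemma 1(a).

For the lower bound, let $k$ be the largest power of two not exceeding
$$c_0\min\{\gamma^{-2},\ (L/\gamma)^{2/3},\ V,\ (LV)^{1/2}\}.$$
Use the core of Proposition 3 with $\epsilon^2=c_1\min\{1,L/k\}$. Choose the absolute constant $c_1$ small, and then choose $c_0\le1/144$ small relative to $c_1$. For large $n$, our conventions on $C_2$ and $C_3$ ensure that $k\ge2$ and that
$$C(1+k\epsilon^2)\le L/4,\qquad Ck/\epsilon^2=(C/c_1)\max\{k,k^2/L\}\le V/4.$$
The edge correlations exceed $\gamma$ in absolute value for large $n$. Since $k^{3/2}\le L/\gamma$, the core has $O(k^2)=O(L\sqrt k/\gamma)$ nodes.

Take $\rho^2=1-6/V$, which is at least $3/4$. Since $h\le2.5\log L$,
$$\rho^{2h}\ge e^{-12h/V}\ge L^{-30/V}.$$
If $\nu>0$, this tends to one, while $6\gamma\sqrt k\le1/2$. If $\nu=0$, then $k$ is bounded, and $C_3>30\tau/\kappa$ gives $\rho^{2h}/\gamma\to\infty$. In both cases $\ell\ge1$ for large $n$.

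Proposition 2 now gives a model that satisfies Assumptions 1–3 strictly. Its trees can be drawn in the outer face, so joining any two leaves preserves planarity. By Lemma 1(b), every sure procedure has expected size at least $cpL\sqrt k/\gamma$ on this model. This is the stated rate. ∎

### Proof of Theorem 2

The upper bounds follow from Lemma 1(a), (3.1) and Theorem 1. In case (a), the class has bounded treewidth by (F2). In case (b), it excludes some complete graph as a minor. In both cases (F1) supplies the separators.

For the lower bound in (a), take disjoint stars, each with $m=\lfloor L/(8\gamma)\rfloor$ leaves and loadings $\sqrt{2\gamma}$, and fill any remaining nodes with independent variables. By (F3), the largest eigenvalue is at most $2+2\gamma m<L$. Two leaves of a star have correlation $2\gamma$, and joining them creates one cycle. Lemma 1(b) gives $\mathcal R\ge cm$.

The lower bound in (b) follows from Theorem 3(b) with $\nu$ large.

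For (c), take $\rho^2=1-1/n$, so that $\rho^{2h}\to1$. Let $k$ be the largest power of two with $6\gamma\sqrt k\le\rho^{2h}$. Then $k\asymp\gamma^{-2}$ and $\ell=1$. Writing $H=H_{k/2}$, use the core
$$\Sigma_0=\begin{pmatrix}I&H/2\\H/2&I\end{pmatrix},\qquad\Sigma_0^{-1}=\frac43\begin{pmatrix}I&-H/2\\-H/2&I\end{pmatrix},$$
in which every node is a terminal. Its norm is $3/2$, and its $k^2/4$ edges have absolute correlation $(2k)^{-1/2}>\gamma$. Proposition 2 and Lemma 1(b) give $\mathcal R\ge cL/\gamma^2$.

Finally, suppose that $\tau>0$, and keep the same $k$ and $\rho$. Factor $H=B_J\cdots B_1$, where $J=\log_2(k/2)$ and each $B_j$ has the form $I\otimes H_2\otimes I$. Put $\beta=2^{-1/J}$, and define
$$Y_0=Z_0,\qquad Y_j=\beta B_jY_{j-1}+\sqrt{1-\beta^2}\,Z_j,$$
where the $Z_j$ are independent standard normal vectors. Take $(Y_0,\dots,Y_J)$ as the core, with terminals $(Y_0,Y_J)$. The terminals have covariance $\Sigma_0$.

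Because each $B_j$ is orthogonal, the only edges correspond to the nonzero entries of the $B_j$. They have absolute correlation $\beta/\sqrt2$. The core has $O(k\log n)$ nodes and, by (F3), largest eigenvalue at most $J+1=o(L)$. Proposition 2 therefore applies. Since $\ell=1$, the resulting graph has maximum degree at most four, even after two leaves are joined. Lemma 1(b) again gives $\mathcal R\ge cL/\gamma^2$. ∎

## References

Alon, N., Seymour, P. and Thomas, R. (1990). A separator theorem for nonplanar graphs. *Journal of the American Mathematical Society*, 3.

Anandkumar, A., Tan, V. Y. F., Huang, F. and Willsky, A. S. (2012). High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *Journal of Machine Learning Research*, 13.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41.

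Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, 43.

Devroye, L., Lugosi, G. and Zwiernik, P. (2024). Property testing in graphical models: testing small separation numbers. arXiv:2405.10412.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 70.

Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Annals of Statistics*, 38.

Fiedler, M. (1961). Über eine Ungleichung für positiv definite Matrizen. *Mathematische Nachrichten*, 23.

Har-Peled, S. (2011). A simple proof of the existence of a planar separator. arXiv:1105.0103.

Ishai, Y., Sahai, A. and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. *CRYPTO 2003*.

Kelner, J. A., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

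Knuth, D. E. (1998). *The Art of Computer Programming*, Volume 3, second edition. Addison-Wesley.

Koebe, P. (1936). Kontaktprobleme der konformen Abbildung. *Berichte der Sächsischen Akademie der Wissenschaften zu Leipzig, Mathematisch-Physische Klasse*, 88.

Liang, F., Song, Q. and Qiu, P. (2015). An equivalent measure of partial correlation coefficients for high-dimensional Gaussian graphical models. *Journal of the American Statistical Association*, 110.

Lipton, R. J. and Tarjan, R. E. (1979). A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36.

Lipton, R. J. and Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM Journal on Computing*, 9.

Lugosi, G., Truszkowski, J., Velona, V. and Zwiernik, P. (2021). Learning partial correlation graphs and graphical models by covariance queries. *Journal of Machine Learning Research*, 22.

Luo, S., Song, R. and Witten, D. (2014). Sure screening for Gaussian graphical models. arXiv:1407.7819.

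Robertson, N. and Seymour, P. D. (1984). Graph minors. III. Planar tree-width. *Journal of Combinatorial Theory, Series B*, 36.

Robertson, N. and Seymour, P. D. (1986a). Graph minors. II. Algorithmic aspects of tree-width. *Journal of Algorithms*, 7.

Robertson, N. and Seymour, P. D. (1986b). Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41.

Spielman, D. A. and Teng, S.-H. (2007). Spectral partitioning works: planar graphs and finite element meshes. *Linear Algebra and its Applications*, 421.
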